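# RUN LENGTHS OF KERNEL CHARTS FOR RANDOM WALKS – A SQUARE-SUMMABILITY CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A driftless random walk is monitored by a one-sided Nadaraya–Watson smoother with fixed bandwidth and threshold. We ask how the kernel affects the time $S$ of the first false alarm. Let $1=w_0\ge w_1\ge\dots\ge0$ be the weights and $W_n$ the sum of the first $n$ of them. Assuming only a finite variance, we show that $\sqrt n\,P(S>n)/W_n$ always converges, and that the limit is positive if and only if $\sum_k k\,w_k^2/W_k^2<\infty$. The classical $n^{-1/2}$ law persists exactly when the weights are summable, while harmonic weights give $P(S>n)\sim C\,n^{-1/2}\log n$. These results rest on two-sided bounds whose constants do not depend on the kernel or the bandwidth. We also obtain an explicit inequality for the average run length, valid for arbitrary nonnegative weights.

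## Introduction

A random walk makes long excursions which look like trends, so a chart designed to detect a drift will eventually signal even if there is none. Steland (2005) proposed to smooth the observations with a one-sided kernel and to stop when the smoother exceeds a threshold. He found the limit law of the stopping time when the bandwidth $h$ is proportional to the horizon $N$, and suggested calibrating the chart by its in-control average run length (ARL).

In that regime the chart is watched for a bounded number of bandwidths, and the tail of the kernel plays no role. Here we fix the chart and let it run. An average of past observations never exceeds their maximum, so smoothing can only postpone a false alarm. The question is by how much, and which feature of the kernel decides this.

This is a persistence problem. Without smoothing, the probability of no alarm up to time $n$ is asymptotic to a multiple of $n^{-1/2}$. That law was extended to moving boundaries by Denisov, Sakhanenko and Wachtel (2018), and to Markov walks with a spectral gap by Grama, Lauvergnat and Le Page (2018). Equal weights lead to the integrated random walk, for which Sinai (1992) and Dembo, Ding and Gao (2013) obtained the order $n^{-1/4}$.

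The closest work on general kernels is Aurzada and Dereich (2013). Under exponential moments, they showed that the persistence probability of a convolved random walk agrees with its Brownian counterpart up to powers of $\log n$. For power kernels they proved that a persistence exponent exists and is monotone; its continuity is due to Aurzada and Kilian (2022). For processes with stationary increments, Molchan (1999) and Aurzada, Guillotin-Plantard and Pène (2018) related persistence to the growth of the expected maximum. Hashorva and Novikov (2026) recently obtained exact asymptotics for fractional Brownian motion. The kernel smoother, however, is in general not Markovian, Gaussian or self-similar, and its increments are not stationary.

We show that the comparison with the expected maximum survives the loss of stationarity as an inequality. It says that smoothing multiplies the probability of no alarm by at most the total weight $W_n$, up to a constant. Our main result determines the defect in this inequality for all nonincreasing kernels. It yields exact asymptotics and a necessary and sufficient condition for the full factor $W_n$ to be attained. For harmonic weights the whole effect is one factor $\log n$, which lies below the resolution of the earlier estimates. To our knowledge the criterion is new even for Gaussian innovations.

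Section 1 introduces the chart. Bounds for finite horizons are given in Section 2 and limit theorems in Section 3. Section 4 compares specific kernels. The theorems are proved in the appendix.

## 1. Setting, stopping rule, and assumptions

### 1.1. The in-control model

We observe $Y_n=u_1+\dots+u_n$, with $Y_0=0$. The following is assumed throughout.

**(IID)** The innovations $u_n$ are i.i.d. with mean $0$ and variance $\sigma^2\in(0,\infty)$.

Lattice distributions are allowed. The letters $b$ and $C$ denote positive finite constants which may change from line to line. Unless stated otherwise, they depend only on the law of $u_1$. We write $x\asymp y$ if $bx\le y\le Cx$.

### 1.2. The chart

For a kernel $K\ge0$ with $K(0)>0$ and a bandwidth $h$, put $w_k=K(-k/h)/K(0)$. Thus $w_0=1$, and the sequential Nadaraya–Watson smoother is
$$
\widehat m_n=\frac1{W_n}\sum_{k=0}^{n-1}w_kY_{n-k},\qquad W_n=\sum_{k=0}^{n-1}w_k .
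$$
It is well defined whether or not $K$ is integrable. For a threshold $c\ge0$ let
$$
S=S(c)=\inf\{n\ge1:\widehat m_n>c\},\qquad S_N=S\wedge N .
$$
Then $S_N$ is Steland's rule with the scaling factor absorbed into $c$, and $ES_N$ is its ARL.

We use two conditions on the weights.

**(Mon)** The sequence $(w_k)$ is nonincreasing.

**(SV)** The sequence $(W_n)$ is slowly varying, i.e., $W_{2n}/W_n\to1$.

The Gaussian, Laplace and Epanechnikov kernels satisfy both. Finally, define
$$
\varepsilon_k=\frac{k\,w_k}{W_k},\qquad D_n=\sum_{1\le k<n}\frac{\varepsilon_k^2}{k}\qquad(n\le\infty).
$$
The number $\varepsilon_k$ is the local growth exponent of $W$ at lag $k$. Under (Mon) it lies in $[0,1]$.

## 2. Bounds for finite horizons

The first result needs no condition on the weights.

**Theorem 2.1.** *For $c=0$ and all $N\ge1$,*
$$
ES_N\le W_N\,\frac{E\max_{0\le i\le N}Y_i}{Eu_1^+}. \tag{1}
$$
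*Moreover, $P(S>n)\le C(1+c)\,W_n/\sqrt n$ for all $c\ge0$ and $n\ge1$.*

Equality holds in (1) for the unsmoothed simple random walk. The next theorem is the main result. It describes how much is lost for other kernels.

**Theorem 2.2.** *Assume (Mon). For all $c\ge0$ and $n\ge1$,*
$$
b\,e^{-CD_n}\;\le\;\frac{\sqrt n\;P(S>n)}{W_n}\;\le\;C(1+c)\,e^{-bD_n}. \tag{2}
$$
*The same bounds hold for $ES_n/(\sqrt n\,W_n)$. The constants do not depend on the kernel or the bandwidth.*

**Remark 2.1.** The squares in $D_n$ can be explained heuristically. The process $W_n\widehat m_n$ would have stationary increments if the innovations before time $0$ were included. On the time scale $k$ they have a relative effect of order $\varepsilon_k$. This effect is centered, so it changes the probability of no alarm only to second order.

**Remark 2.2.** We do not identify the constants in the exponents of (2). If $h$ is proportional to $n$, then $D_n$ is typically of order $\log n$, and (2) gives only power bounds. The theorem therefore complements Steland's limit theory and does not replace it.

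## 3. Asymptotics for long horizons

From now on the weights and the threshold $c\ge0$ are fixed.

**Theorem 3.1.** *Assume (SV). Then*
$$
\kappa=\lim_{n\to\infty}\frac{E[Y_S;\,S\le n]}{W_n}
$$
*exists in $[0,\infty)$, and*
$$
\frac{\sqrt n\;P(S>n)}{W_n}\to\sqrt{\frac2\pi}\,\frac\kappa\sigma,\qquad
\frac{ES_N}{\sqrt N\,W_N}\to\sqrt{\frac8\pi}\,\frac\kappa\sigma .
$$
*If the weights are summable, then $\kappa>0$.*

In the summable case the kernel need not be monotone and need not have any moment. For monotone kernels we obtain two criteria.

**Theorem 3.2.** *Assume (Mon).*

*(i) The sequence $\sqrt n\,P(S>n)/W_n$ has a finite limit. The limit is positive if and only if*
$$
D_\infty=\sum_{k\ge1}\frac{k\,w_k^2}{W_k^2}<\infty .
$$

*(ii) The sequence $\sqrt n\,P(S>n)$ has a limit in $(0,\infty]$. The limit is finite if and only if $\sum_kw_k<\infty$.*

Neither criterion involves the threshold or the law of the innovations.

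## 4. Consequences for kernel choice

Table 1 evaluates the theorems for three families of nonincreasing weights.

| Weights | $\varepsilon_k$ | $P(S>n)$ |
|---|---|---|
| summable | $\to0$ | $\sim\text{const}\cdot n^{-1/2}$ |
| $w_k=1/(1+k/h)$ | $\sim1/\log k$ | $\sim\text{const}\cdot n^{-1/2}\log n$ |
| $w_k\sim k^{-1}e^{(\log k)^\gamma}$, $0<\gamma<1/2$ | $\sim\gamma(\log k)^{\gamma-1}$ | $\sim\text{const}\cdot n^{-1/2}W_n$ |
| the same, $1/2\le\gamma<1$ | $\sim\gamma(\log k)^{\gamma-1}$ | $n^{-1/2}W_n^{1-o(1)}$, but $o(n^{-1/2}W_n)$ |

*Table 1. Probability of no false alarm. Each "const" is positive and finite.*

Fractional integration of order $\alpha\in(0,1]$ corresponds to $W_n=n^\alpha$. Here $\alpha/2\le\varepsilon_k\le\alpha$, and (2) gives
$$
b\,n^{-1/2+\alpha-C\alpha^2}\le P(S>n)\le C(1+c)\,n^{-1/2+\alpha-b\alpha^2},
$$
uniformly in $\alpha$. For $\alpha<1/2$, fractional Brownian motion with the same scaling has persistence exponent $1/2-\alpha$. Aurzada and Dereich (2013, Corollary 1.6) observed that fractional integration gives a different exponent when $\alpha>1/4$. In our discrete setting the two decay rates differ for every $\alpha>0$, and the gap is of exact order $\alpha^2$.

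These results also bear on calibration by the ARL. Suppose that a constant drift $\mu>0$ is present from the start. By the proof of Lemma A.1(e), a chart satisfying (Mon) signals no later than the chart with equal weights. Its expected delay is therefore at most
$$
\sum_{n\ge0}P\Big(\max_{i\le n}|u_1+\dots+u_i|\ge\mu n/2-c\Big),
$$
which is finite by (F4) below and free of the kernel. Thus a harmonic tail raises the in-control ARL from order $\sqrt N$ to order $\sqrt N\log N$ at a bounded cost in this delay. The gain comes entirely from rare long runs, since $P(S>n)\to0$. The ARL alone is therefore a poor basis for comparing kernels with different tails.

## APPENDIX: PROOFS

We take $\sigma=1$. Time intervals consist of integers, and $Y_n^*=\max_{i\le n}|Y_i|$. Put $W_t=0$ for $t\le0$ and
$$
X^{(i)}_t=\sum_{l>i}W_{t-l+1}u_l,\qquad X=X^{(0)},\qquad M_n=\max_{0\le t\le n}X_t .
$$
Then $X_t=W_t\widehat m_t$, and $(X^{(i)}_{i+t})_{t\ge0}$ is a copy of $X$ independent of $u_1,\dots,u_i$. The innovations of a block $(i,j]$ contribute
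$$
X^{(i)}_t-X^{(j)}_t=\sum_{0\le k<t}w_k\eta_{t-k},\qquad \eta_t=Y_{(t\vee i)\wedge j}-Y_i. \tag{3}
$$
We call $\eta$ the *path* of the block. For $r=X-X^{(a)}$ and $k\ge a\ge1$, summation by parts gives
$$
r_{k+1}-r_k=w_kY_a+\sum_{0<l<a}(w_{k-l}-w_{k-l+1})(Y_a-Y_l). \tag{4}
$$
Under (Mon) these coefficients are nonnegative and add up to $w_{k-a+1}$.

A *maximizer* is always the smallest one. Adding a nondecreasing function cannot move it to the left. We write
$$
p_n(y)=P(S(y)>n),\quad p_n=p_n(0),\quad q_n=\frac{\sqrt n\,p_n}{W_n},\quad a_N(y)=\sum_{0\le n<N}p_n(y),
$$
so that $a_N(c)=ES_N$. Four standard facts will be used.

**(F1)** Harris's inequality: nonincreasing functions of the innovations are nonnegatively correlated.

**(F2)** For $y\ge0$ we have $p_n(y)\ge P(\max_{i\le n}Y_i\le y)\ge b\min\{1,(1+y)/\sqrt n\}$. See Feller (1971, Chapter XII) and Pemantle and Peres (1995, Lemma 3.3).

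**(F3)** Suppose that raising any one argument of $f:\mathbb R^d\to\mathbb R$ by any $\delta>0$ raises $f$ by at least $\lambda\delta$. Then
$$
\sup_zP(|f(u_1,\dots,u_d)-z|\le x)\le C(1+x/\lambda)/\sqrt d .
$$
This is the Bernoulli decomposition bound of Aizenman, Germinet, Klein and Warzel (2009). With a fixed positive probability, each $u_l$ is a fair choice between two values at distance at least some $\delta_0>0$. Given everything except these choices, those which put $f$ into an interval shorter than $\lambda\delta_0$ form an antichain, and Sperner's theorem applies.

**(F4)** The Hoffmann-Jørgensen bound $P(Y_m^*>3x)\le mP(|u_1|>x)+\min\{1,m/x^2\}^2$. If no step exceeds $x$, the walk has to move by more than $x$ twice, and Kolmogorov's inequality applies each time.

The first lemma changes thresholds by means of (F1), as in Aurzada and Dereich (2013) and Dembo, Ding and Gao (2013).

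**Lemma A.1.** *(a) For arbitrary weights and $0\le x\le y$, we have $p_n(y)\le C\frac{1+y}{1+x}\,p_n(x)$.*

*Now suppose that $W_{2n}\le\Lambda W_n$ for all $n$, and let the constants depend on $\Lambda$. Under (Mon) one can take $\Lambda=2$.*

*(b) For $1\le T\le n$, we have $p_n(\sqrt T)\asymp p_n/p_T\ge b\sqrt{T/n}$.*

*(c) For $T,n\ge1$, $y\ge0$ and any fixed real values of $u_1,\dots,u_T$,*
$$
P(X_t\le yW_t\text{ for }T<t\le n\mid u_1,\dots,u_T)\le C\Big(1+\frac{y+Y_T^*}{\sqrt T}\Big)\frac{p_n}{p_T}.
$$

*(d) Both $a_n(c)$ and $E[(Y_n^*)^2;S(c)>n]$ are at most $C(1+c)\,np_n$.*

*(e) Under (Mon), $p_n/p_T\le C(T/n)^{1/4}$ for $1\le T\le n$.*

**Proof.** (a) Let $m=\lceil C_0(1+y)^2\rceil$ with $C_0$ large. By (F1), (F2) and the central limit theorem, the event $\{\max_{i\le m}Y_i\le x,\ Y_m\le-y\}$ has probability at least $b(1+x)/(1+y)$. On it, (3) gives $X_t-X_t^{(m)}\le xW_t-yW_{t-m}$ for all $t$. Hence $p_{m+n}(x)\ge b\frac{1+x}{1+y}p_n(y)$, which implies (a).

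(b)–(d) We first show that
$$
p_{T+n}\ge b\,p_T\,p_n(\sqrt T)\qquad(T\ge1,\ n\ge0). \tag{5}
$$
For bounded $T$ this follows from the last inequality. For large $T$, Donsker's theorem gives probability at least $b$ to the event that $Y\le\sqrt T$ on $[0,T]$ and $Y\le-2\Lambda\sqrt T$ on $[T/2,T]$. The lags $k\le t/2$ carry weight at least $W_t/\Lambda$, so on this event $X_t-X^{(T)}_t\le-\sqrt T\,W_t$ for $t>T$. Thus $X\le0$ on $(T,T+n]$ with probability at least $b\,p_n(\sqrt T)$, and (F1) yields (5).

By (5) and (F2), $p_n/p_T\ge b\,p_n(\sqrt T)\ge b\sqrt{T/n}$. Summing the resulting bound for $p_T$ and using (a) gives the estimate of $a_n(c)$. Doob's inequality and Wald's identity give $E[(Y_n^*)^2;S>n]\le4a_n(c)$. This proves (d).

Part (c) is trivial for $n\le T$. Otherwise put $z=\Lambda(y+Y_T^*)+\sqrt T$. The event in (c) implies $X^{(T)}_{T+k}\le zW_k$ for $T\le k\le n-T$. By (F1), (F2) and (a), its conditional probability is at most
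$$
p_{n-T}(z)/p_T(z)\le C(z/\sqrt T)\,p_{n-T}(\sqrt T).
$$
Now (5) gives (c). Next take $y=0$, replace $n$ by $n+T$, and integrate this bound over $\{S(0)>T\}$ using (d). We get $p_{n+T}\le Cp_Tp_n(\sqrt T)$. Since $p_n\le Cp_{2n}\le Cp_{n+T}$ for $T\le n$, (b) follows.

(e) At the first $m$ with $\sum_{i=1}^m(Y_i-y)>0$, all the sums $\sum_{i=j}^m(Y_i-y)$ with $1\le j\le m$ are positive. Summation by parts then gives $\widehat m_m>y$. So $p_n(y)$ is largest for equal weights. For equal weights, $p_n\asymp n^{-1/4}$ under (IID), by Dembo, Ding and Gao (2013, Theorem 1.1 and (4)). Apply (b) to both weight sequences. ∎

**Proof of Theorem 2.1.** Fix $n$ and let $L_i$ be the maximizer of $X^{(i)}$ on $[0,n]$. Define
$$
\gamma_i=X^{(i-1)}_{L_{i-1}}-X^{(i-1)}_{L_i}\ge0,\qquad1\le i\le n.
$$
This is the regret of the "follow the leader" rule (cf. Kalai and Vempala, 2005) when the innovations are revealed backwards. Since $u_i$ is centered and independent of $L_i$,
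$$
E\gamma_i=g_{n-i+1},\qquad\text{where }g_m=EM_m-EM_{m-1}. \tag{6}
$$
The event $\{L_1=0\}$ has probability $p_{n-1}$ and is independent of $u_1$. On it, $\gamma_1=M_n\ge u_1^+$. Hence $g_n\ge p_{n-1}Eu_1^+$.

Sum over $n\le N$ and use $M_N\le W_N\max_{0\le i\le N}Y_i$ to obtain (1). The second assertion follows from $np_n\le a_n(0)$, $EY_n^*\le2\sqrt n$ and Lemma A.1(a). ∎

In the proof of Theorem 2.2, the letters $T,U,v,d$ and the summation index $z$ range over $1,2,4,\dots$. Under (Mon), $W_{2T}\le(1+\varepsilon_T)W_T$ and $\varepsilon_k/k$ is nonincreasing. Consequently
$$
\sum_T\varepsilon_T^2\le C(1+D_\infty),\qquad D_n\le C\sum_{T<n}\varepsilon_T^2. \tag{7}
$$
By Lemma A.1(a) and (d), it suffices to bound $q_n$.

**Proof of Theorem 2.2, lower bound.** Setting $w_k=0$ for $k\ge n$ does not change $q_n$. So it is enough to prove $q_n\ge be^{-CD_\infty}$.

*Step 1: reduction to one scale.* Let $T_0=2^{12}$. For $T\ge T_0$, let $A_T$ be the largest power of two $z\le T/16$ such that $z\le T^{2/3}$ or $\varepsilon_z>1/8$. Since $9/8<2^{1/4}$,
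$$
A_T\ge\tfrac12T^{2/3},\qquad W_d\ge b\,(d/T)^{1/4}W_T\quad(A_T\le d\le8T). \tag{8}
$$
With $\chi(x)=(x\wedge1)^{5/4}$, define
$$
\beta_U=\sqrt U\,E\big[|u_1|\,\chi(|u_1|/\sqrt U)\big],\qquad \rho_U=\sum_{z\le U}(z/U)^{1/16}\varepsilon_z,
$$
$$
\delta_U=\beta_U+\rho_U^2+\sum_{T_0\le T\le U}(A_T/U)^{1/8}.
$$
Summing geometric series gives $\sum_U\beta_U\le CEu_1^2$ and $\sum_T(A_T/T)^{1/8}\le C+C\,\#\{z:\varepsilon_z>1/8\}$. Young's convolution inequality gives $\sum_U\rho_U^2\le C\sum_z\varepsilon_z^2$. Thus $\sum_U\delta_U\le C(1+D_\infty)$ by (7).

We shall prove that, for all $n$,
$$
g_n\le Cp_nF_n,\qquad F_n=1+\sum_{U<n}\delta_U/q_U. \tag{9}
$$
This is sufficient. Indeed, $E|\sum_l\alpha_lu_l|$ is nondecreasing in each $\alpha_l\ge0$, and at least half of the coefficients of $X_n$ are at least $W_n/2$. Hence $EM_n\ge\frac12E|X_n|\ge bW_n\sqrt n$. Summing (9) and using Lemma A.1(d) gives $1/q_n\le CF_n$. Therefore $F_{2U}\le(1+C\delta_U)F_U$, and $1/q_n\le C\exp(C\sum_U\delta_U)$.

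To prove (9), note that $\gamma_1\le u_1(W_{L_0}-W_{L_1})$. For $t\le n$ write
$$
W_t=W_{t\wedge T_0}+\sum_{T_0\le T<n}f_T(t),\qquad f_T(t)=W_{t\wedge2T}-W_{t\wedge T}.
$$
By Lemma A.1(c), the first term contributes at most $T_0E[|u_1|;L_0\wedge L_1<T_0]\le Cp_n$ to $g_n$. Put
$$
\omega_T=W_{2T}-W_T\le\varepsilon_TW_T,\qquad \pi_U=\frac{p_n}{p_U\sqrt U}.
$$
Since $\pi_UW_U=p_n/q_U$ and $\sum_{T\le U}\omega_T\le2W_U$, the bound (9) follows by summation over $T$ from
$$
E\big[u_1(f_T(L_0)-f_T(L_1))\big]\le C\sum_{T\le U<n}\pi_U\Big[\omega_T\beta_U+W_U\Big(\frac{A_T}U\Big)^{1/8}+W_U\,\varepsilon_T\Big(\frac TU\Big)^{1/16}\rho_U\Big]. \tag{10}
$$

*Step 2: replacing $u_1$ by a block.* Fix $T_0\le T<n$ and write $A=A_T$, $f=f_T$. Let $\widetilde L_i$ be the maximizer of $X^{(i)}$ on $[A,n]$.

For $i\le A$, exchanging $u_1$ and $u_i$ subtracts $(u_i-u_1)(W_{t-i+1}-W_t)$ from $X_t$. The second factor is nondecreasing on $[A,n]$ by (Mon). So $f(\widetilde L_0)$ is at least as large when the larger of the two values is in position $i$. By exchangeability, $E[u_1f(\widetilde L_0)]\le E[u_if(\widetilde L_0)]$. Averaging over $i\le A$ and subtracting terms of mean zero, we get
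$$
E\big[u_1(f(\widetilde L_0)-f(\widetilde L_1))\big]\le A^{-1}E\big[Y_A(f(\widetilde L_0)-f(\widetilde L_A))\big].
$$
The integrand on the left is nonnegative, and it equals that of (10) when $L_0\wedge L_1\ge A$. Hence the left side of (10) is at most
$$
E\big[|u_1|\,|f(L_0)-f(L_1)|;\,L_0\wedge L_1<A\big]+A^{-1}E\big[|Y_A|\,|f(\widetilde L_0)-f(\widetilde L_A)|\big]. \tag{11}
$$

We treat the two terms together. For the first take $a=1$ and the range $[0,n]$. For the second take $a=A$ and the range $[A,n]$. Let $s\le t$ be the maximizers of $X$ and $X^{(a)}$ on this range, arranged in increasing order. Let $P_a$ and $E_a$ denote conditioning on $u_1,\dots,u_a$, and put $y=2Y_a^*$ and $r=X-X^{(a)}$. By (3) and (4),
$$
|r_k|\le\tfrac12yW_k\quad(k\ge0),\qquad |r_{k+1}-r_k|\le y\,w_{k-A}\quad(k\ge A). \tag{12}
$$
If $f(s)\ne f(t)$, then $s<2T$ and the event $\mathcal E=\{U<t\le2U\}$ occurs for some $U$ with $T\le U<n$. Fix such a $U$.

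*Step 3: the probability of a near tie.* Let $Z=\max_{a\le i\le2U}|Y_i-Y_a|$. If $t\le2U$, then $X_k^{(a)}\le ZW_k$ for $2U<k\le n$. Given $u_1,\dots,u_{2U}$, the latter event has probability at most $C(1+Z/\sqrt U)\,p_n/p_U$, by Lemma A.1(b) and (c). In particular,
$$
P_a(\mathcal E)\le Cp_n/p_U. \tag{13}
$$

Let $j\ge a$, and let $I\subset[0,j]$ and $J\subset(j+3d,2U]$ be intervals in the range. Suppose that $|r_k-r_i|\le x$ for $i\in I$, $k\in J$. We claim that, for every event $\mathcal G$ determined by $u_1,\dots,u_j$,
$$
P_a(\mathcal G,\ s\in I,\ t\in J)\le C\,\frac{p_n}{p_U}\,P_a(\mathcal G)^{1/2}\,\frac{1+x/W_d}{\sqrt d}. \tag{14}
$$
If $s\in I$ and $t\in J$, then $\Delta=\max_JX^{(a)}-\max_IX^{(a)}$ satisfies $|\Delta|\le x$. So the left side of (14) is at most
$$
C(p_n/p_U)\,E_a[1+Z/\sqrt U;\ \mathcal G,\ |\Delta|\le x].
$$
The variable $\Delta$ increases at rate at least $W_d$ in each $u_l$ with $j<l\le j+2d$. Also $Z\le Z_1+Z_2$, where $Z_1$ is $Z$ computed with the innovations in $(j,j+d]$ set to zero, and $Z_2$ is computed from these innovations alone. Apply (F3) in the variables of $(j,j+d]$ to the terms $1$ and $Z_1$, and in the variables of $(j+d,j+2d]$ to the term $Z_2$. Since $EZ_1^2$ and $EZ_2^2$ are at most $8U$, the Cauchy–Schwarz inequality gives (14).

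Now let $\ell$ be an integer with $\max(2A,y^2)\le\ell\le U/8$, and put $Z'=\max_{a\le i\le\ell}|Y_i-Y_a|$. By (12), $s\le\ell$ implies
$$
\mathcal G=\{X^{(a)}_k\le(Z'+y)W_k\text{ for }\ell<k\le U/4\}.
$$
Lemma A.1(c) and (e) give $P_a(\mathcal G)\le C(\ell/U)^{1/4}$. Take $j=d=U/4$ and $J=(U,2U\wedge n]$ in (14). For $I\subset[0,\ell]$ we obtain
$$
P_a(s\in I,\ \mathcal E)\le C\pi_U(\ell/U)^{1/8}(1+x/W_{2U}). \tag{15}
$$

*Step 4: three positions of $s$.* Let $\ell_0=\max(2A,\lceil y^2\rceil)$. The first term of (11) involves only case (i).

(i) *$s\le\ell_0$.* If $\ell_0\le U/8$, use (15) with $x=yW_{2U}$. Otherwise $y^2>U/8$, and we use (13). In both cases
$$
P_a(s\le\ell_0,\ \mathcal E)\le C\pi_U\big[(A/U)^{1/8}(1+y)+\sqrt U\,\chi(y/\sqrt U)\big].
$$
The increasing function $\Psi(x)=x\chi(x/\sqrt U)$ satisfies $\Psi(6x)\le C\Psi(x)$ and $\Psi(x)\le x^{9/4}U^{-5/8}$. So (F4) gives
$$
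E\Psi(y)\le Ca\,E\Psi(|u_1|)+Ca^{9/8}U^{-5/8}.
$$
Also $Ey^2\le16a$. Multiply the probability bound by $\omega_Ty/a$ and take expectations. The contribution to either term of (11) is at most $C\pi_U\,\omega_T[\beta_U+(A/U)^{1/8}]$.

(ii) *$\ell_0<s\le U/8$ and $s<2T$.* Then $v<s\le2v$ for some $v$ with $2A\le v\le T$ and $y^2\le2v\le U/8$. By (12), we may use (15) with $\ell=2v$ and
$$
x=y(W_{2U}-W_{v/2})\le yW_{2U}\sum_{v/2\le z\le U}\varepsilon_z .
$$
Sum over $v$, using $(T\wedge z)^{1/8}\le(Tz)^{1/16}$. The conditional probability of this case is at most
$$
C\pi_U\big[(T/U)^{1/8}+y\,(T/U)^{1/16}\rho_U\big].
$$
Multiply by $\omega_Ty/A$ and take expectations. By (8), $A^{-1/2}T^{1/8}\le CA^{1/8}$, so the contribution is at most
$$
C\pi_UW_U\,\varepsilon_T\big[(A/U)^{1/8}+(T/U)^{1/16}\rho_U\big]. \tag{16}
$$

(iii) *$U/8<s<2T$.* Here $U\le8T$, and we use $f(t)-f(s)\le w_T(t-s)$. If $t-s>5A$, then $5d<t-s\le10d$ for some $d$ with $A\le d\le U$. Cut $(U/8,2U\wedge n]$ at the multiples of $d$. There are at most $CT/d$ possible pairs of cells $I\ni s$, $J\ni t$. By (12), the bound (14) applies to each pair with $x=12\,d\,y\,w_{T/16}$. Using (13) for $t-s\le5A$, and then (8), we get
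$$
\begin{aligned}
E_a[t-s;\ s>U/8,\ \mathcal E]&\le C\frac{p_n}{p_U}\Big[A+\sum_{A\le d\le U}\frac T{\sqrt d}\Big(1+\frac{d\,y\,w_{T/16}}{W_d}\Big)\Big]\\
&\le C\frac{p_n}{p_U}\big[A+y\,\varepsilon_{T/16}\sqrt T\big].
\end{aligned}
$$
Multiply by $w_Ty/A$ and take expectations. The result is at most $C\pi_UW_T\,\varepsilon_T[\sqrt{A/T}+\varepsilon_{T/16}]$, which is again bounded by (16).

The three cases together prove (10). ∎

**Proof of Theorem 2.2, upper bound.** Call $T$ *good* if $T\ge T_1$ and $\varepsilon_{8T}\ge\max(\varepsilon_T/2,\,T^{-1/4})$. Here $T_1$ is a large constant depending only on the law of $u_1$. We claim that, for good $T$ and any horizon $n\ge8T$,
$$
\sum_{i=1}^TE[\gamma_i;\ 2T<L_i\le8T]\ge b\,\varepsilon_T^2\,W_T\sqrt T\;\frac{p_n}{p_T}. \tag{17}
$$

*Step 1: the claim implies the bound.* For good $T\le n/16$, apply (17) to the innovations after time $m$, for each multiple $m\le n/2$ of $T$. Every term which occurs has $T<L_i-i\le8T$, so each $\gamma_i$ is counted for at most three values of $T$. By (6),
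$$
2W_n\sqrt n\ge EM_n=\sum_{i\le n}E\gamma_i\ge b\,np_n\sum_{T\le n/16,\ T\text{ good}}\varepsilon_T^2/q_T .
$$
We also have $1/q_n\ge b$ by Theorem 2.1, and $1/q_T\le4/q_n$ for $n/16<T<n$. Hence
$$
\frac1{q_n}\ge b\Big(1+\sum_{T<n,\ T\text{ good}}\frac{\varepsilon_T^2}{q_T}\Big).
$$
By induction over $T$, the bracket is at least $\prod(1+b\varepsilon_T^2)$, the product being over good $T<n$.

Let $\Sigma=\sum_{T<n}\varepsilon_T^2$. Since $\varepsilon_{8T}\le8\varepsilon_T$,
$$
\Sigma-3\le\sum_{T<n}\varepsilon_{8T}^2\le\frac\Sigma4+C+64\sum_{T<n,\ T\text{ good}}\varepsilon_T^2 .
$$
With (7), this yields $q_n\le Ce^{-bD_n}$.

*Step 2: optional stopping.* Let $\Gamma_i=X^{(i)}_{L_i}-X^{(i)}_{L_T}\ge0$ for $0\le i\le T$. Then $\Gamma_T=0$ and
$$
\Gamma_{i-1}-\Gamma_i=\gamma_i+u_i\,(W_{L_i-i+1}-W_{L_T-i+1}).
$$
Let $\nu$ be the largest $i\in[1,T]$ with $L_i\notin(2T,8T]$, or $0$ if there is none. The event $\{\nu<i\}$ depends only on $u_{i+1},u_{i+2},\dots$. So the left side of (17) is at least $\sum_iE[\gamma_i;\nu<i]=E\Gamma_\nu$.

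Write $\varepsilon=\varepsilon_T$. It remains to construct an event of probability at least $b\varepsilon p_n/p_T$ on which
$$
\nu=0\quad\text{and}\quad\Gamma_0\ge\varepsilon W_T\sqrt T. \tag{18}
$$
On this event $X^{(T)}$ will have two peaks of almost equal height, and the first $T$ innovations will reverse their order.

*Step 3: building blocks.* Block $j$ is $((j-1)T,jT]$, for $1\le j\le8$. A block with path $\eta$ is *quiet* if $|\eta|\le\sqrt T$. It is a *rise of size $\zeta$* if $-\sqrt T\le\eta\le(16\zeta+17)\sqrt T$ throughout and $\eta\ge16(\zeta+1)\sqrt T$ on its second half.

By (3) and the concavity of $W$, a rise contributes between $-\sqrt T\,W_t$ and $(16\zeta+17)\sqrt T\,W_t$ to every $X_t$. From the end of the block on, it contributes at least $\zeta\sqrt T\,W_t$. A *fall* is defined by changing the sign of $\eta$. For fixed $\zeta$ and large $T$, these events have probabilities bounded away from zero by Donsker's theorem.

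We also need a block with a prescribed end point. There is a constant $R\ge1$, depending only on the law of $u_1$, such that for each fixed $\zeta$, all large good $T$ and all $x\in[-\zeta\sqrt T,0]$,
$$
P\big(x-\varepsilon\sqrt T\le Y_T\le x,\ \ x-R\sqrt T\le Y_i\le R\sqrt T\text{ for }i\le T\big)\ge b(\zeta)\,\varepsilon. \tag{19}
$$
To see this, let the first half of the walk stay within $\sqrt T$ of the straight line from $0$ to $x$. This has probability at least $b(\zeta)$. The sum of the second half must then lie in a given subinterval of $[-2\sqrt T,\sqrt T]$ of length $\varepsilon\sqrt T\ge T^{1/4}/8$. By the local limit theorem (Gnedenko's in the lattice case, and Stone, 1965, otherwise), this has probability at least $b\varepsilon$.

If in addition the second half moves by more than $(R-1)\sqrt T$, then one of its two halves moves by more than $(R-1)\sqrt T/2$. Kolmogorov's inequality for that part and (F3) for the other bound the joint probability by $C\varepsilon/(R-1)^2$. A large $R$ gives (19).

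*Step 4: the event.* Let $I=[0,4T]$, $J=(6T,8T]$ and $\Delta=\max_JX^{(T)}-\max_IX^{(T)}$. Let $\Delta_0$ be the value of $\Delta$ when the innovations of block 5 are set to zero. We impose the following conditions, choosing the constants in the order in which they appear.

1. Blocks 2 and 6 are quiet, and block 3 is a rise of size $4$.

2. Block 4 is a fall, so large that $X^{(T)}<0$ on $(4T,6T]$ whenever the path of block 5 is at most $R\sqrt T$.

3. Block 7 is a rise, so large that $\Delta_0\ge0$, as witnessed by the time $7T$. Block 8 is a fall whose size is fixed in item 6. Whatever that size, $\Delta_0\le\zeta_0W_T\sqrt T$ with a constant $\zeta_0$ determined by the previous choices.

4. With $\zeta_1=\zeta_0+4R+2$, the path $\eta$ of block 5 stays in $[-\zeta_1\sqrt T,R\sqrt T]$, and
$$
-(3R+2)\,\varepsilon\sqrt T\le\eta_{5T}+\Delta_0/W_T\le-(3R+1)\,\varepsilon\sqrt T .
$$

5. With $\zeta_2=8(4\zeta_1+3)$, block 1 satisfies $\zeta_2\sqrt T\le Y_T\le(\zeta_2+1)\sqrt T$, and $Y_l-Y_i\ge-\sqrt T$ for $0\le i\le l\le T$.

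6. We have $X_t^{(8T)}\le\sqrt T\,W_{t-8T}$ for $t\le n$. The fall in block 8 is so large that then $X^{(i)}<0$ on $(8T,n]$ for all $i\le T$.

The conditions on the blocks other than block 5 have probability at least $b$. Given these blocks, item 4 has probability at least $b\varepsilon$ by (19). The condition after time $8T$ has probability at least $bp_n/p_T$ by Lemma A.1(b). So the event has the required probability.

We now verify (18). For $i\le T$ and $k\le2T$, items 1 and 5 and (3) give
$$
X^{(i)}_{3T}-X^{(i)}_k\ge(4-2-1)\sqrt T\,W_{3T}>0 .
$$
Together with item 6, this shows that $\nu=0$.

For $t\in J$, block 5 contributes $W_T\eta_{5T}+\sum_{T\le k<4T}w_k\eta_{t-k}$ to $X_t$. The weights in the last sum add up to at most $3\varepsilon W_T$. Item 4 therefore gives
$$
-4\zeta_1\,\varepsilon W_T\sqrt T\le\Delta<0 .
$$
With item 2, it follows that $L_T\in(2T,4T]$.

Since $T$ is good, $w_{8T}\ge w_T/16$. By (4) and item 5, each increment of $X-X^{(T)}$ on $[2T,8T]$ is at least $(\zeta_2/16-1)\,w_T\sqrt T$. Let $t$ maximize $X^{(T)}$ on $J$. Then $t-L_T\ge2T$, and
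$$
\Gamma_0\ge X_t-X_{L_T}\ge\Delta+(\zeta_2/8-2)\,\varepsilon W_T\sqrt T\ge\varepsilon W_T\sqrt T .
$$
This proves (18), and hence (17). ∎

**Proof of Theorem 3.1.** Constants may now depend on $c$ and on the weights, and $T$ is an arbitrary integer. Lemma A.1(a)–(d) applies by (SV). As in Denisov, Sakhanenko and Wachtel (2018), we restart the process at an intermediate time and use only the invariance principle. Let $B$ be a standard Brownian motion.

*Step 1: restarting.* Put $e_m=\sup_{t\ge m}|(X_t-X_t^{(m)})/W_t-Y_m|$. By (3), for $0<\delta<1/2$,
$$
e_m\le\max_{(1-\delta)m\le i\le m}|Y_i-Y_m|+2Y_m^*\sup_{t\ge m}\big(1-W_{\lceil\delta t\rceil}/W_t\big).
$$
The supremum tends to $0$ by (SV), so $e_m/\sqrt m\to0$ in probability. This remains true conditionally on $S>m$. For the second term use Lemma A.1(d). The first term is independent of $\{S>m/2\}$, which has probability at most $Cp_m$.

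The same splitting of the lags gives $\max_{t\le m}|\widehat m_t-Y_t|=o_P(\sqrt m)$. Hence $Y/\sqrt T$, $\widehat m/\sqrt T$ and $X/(W_T\sqrt T)$, with time scaled by $T$, converge jointly to $B$ on compact intervals.

Consider any sequence along which $T\to\infty$ and $N/T\to\infty$. By (F2), $a_N(\sqrt T)\ge b\sqrt{NT}$, so $T=o(a_N(\sqrt T))$. Define
$$
\psi_T(x)=a_N(x\sqrt T)/a_N(\sqrt T)\quad(x\ge0),\qquad\psi_T(x)=0\quad(x<0).
$$
These functions are nondecreasing and bounded by $C(1+|x|)$. For fixed $\lambda>0$, $m=\lfloor\lambda T\rfloor$ and real $y$, put $\xi=(y-Y_m)/\sqrt T$ and
$$
G_m(y)=\frac1{a_N(\sqrt T)}\sum_{n=m}^{N-1}P(\widehat m_t\le y\text{ for }m<t\le n\mid u_1,\dots,u_m).
$$
Lemma A.1 gives $G_m(y)\le C_\lambda(1+(|y|+Y_m^*)/\sqrt T)$. This provides uniform integrability in all limits below. For fixed $\theta>0$, we claim that on $\{e_m\le\theta\sqrt T\}$,
$$
(1-o(1))\,\psi_T(\xi-\theta)\le G_m(y)\le(1+o(1))\,\psi_T\big((1+\theta)(\xi^++\theta)\big), \tag{20}
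$$
with deterministic $o(1)$ terms.

For the lower bound, suppose $\xi\ge\theta$. The event in $G_m(y)$ then holds if $X^{(m)}_{m+k}\le(\xi-\theta)\sqrt T\,W_k$ for $k\le n-m$. Moreover, $a_{N-m}\ge(1-m/N)a_N$.

For the upper bound, (SV) allows us to choose $k_T=o(T)$ such that $W_{m+k}\le(1+\theta)W_k$ for $k>k_T$. With $z=(1+\theta)(\xi^++\theta)\sqrt T$, the event implies $X^{(m)}_{m+k}\le zW_k$ for $k_T<k\le n-m$. By (F1), this has probability at most $p_{n-m}(z)/p_{k_T}(z)$. Finally, $p_{k_T}(z)\ge P(Y^*_{k_T}\le\theta\sqrt T)\to1$. This proves (20).

*Step 2: $\psi_T(x)\to x$.* By Helly's theorem, we may pass to a subsequence along which $\psi_T$ converges to a monotone function $\psi$ at its continuity points. For $y\ge0$,
$$
a_N(y)=a_m(y)+a_N(\sqrt T)\,E[G_m(y);\,S(y)>m]. \tag{21}
$$
Take $y=x\sqrt T$, use (20), and let $\theta\to0$. For all $x,\lambda>0$ we find
$$
\lim\psi_T(x)=E\Big[\psi(x-B_\lambda);\ \max_{[0,\lambda]}B<x\Big].
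$$
The right side is a smooth solution of the heat equation in $(\lambda,x)$ and tends to $0$ as $x\downarrow0$. It does not depend on $\lambda$, so it is linear in $x$. Since $\psi_T(1)=1$, we conclude that $\psi_T(x)\to x^+$ locally uniformly along the whole sequence.

By (20), $G_m(y)-\xi^+\to0$ in probability whenever $y=O(\sqrt T)$. This also holds conditionally on $S>m$.

Let $V_T=E[Y_T^-;S>T]$. By (F1), $V_T\ge b\sqrt T\,p_T$. Apply (21) with $y=c$ and $m=T$, and use $a_T(c)\le CTp_T$. This gives
$$
a_N(c)\sim a_N(\sqrt T)\,V_T/\sqrt T. \tag{22}
$$

*Step 3: a sharp form of (1).* Evaluating $X$ at the maximizer of $X^{(T)}$ on $[T,n]$ shows that $E\max_{[T,n]}X\ge EM_{n-T}$. Therefore
$$
\sum_{n=T}^{N-1}E\Big(M_T-\max_{[T,n]}X\Big)^+\le\sum_{n=T}^{N-1}(EM_n-EM_{n-T})\le T\,EM_N\le(1+o(1))\,TW_N\sqrt{2N/\pi}.
$$
The left side equals
$$
W_T\sqrt T\int_{\mathbb R}\ \sum_{n=T}^{N-1}P\Big(\max_{[T,n]}X\le xW_T\sqrt T<M_T\Big)\,dx .
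$$
Fix $x$ and $\lambda>1$. For $t>m$, the inequality $\widehat m_t\le-|x|\sqrt T$ implies $X_t\le xW_T\sqrt T$. By Step 2, the lower limit of the integrand divided by $a_N(\sqrt T)$ is at least
$$
E\Big[(-|x|-B_\lambda)^+;\ \max_{[1,\lambda]}B<x<\max_{[0,1]}B\Big].
$$
On this event, $(-|x|-B_\lambda)^+$ differs from $x-B_\lambda$ by at most $2|x|$, and the probability of the event tends to $0$ as $\lambda\to\infty$. By optional stopping, the expectation therefore tends to $E[(x-B_1)^+;\,x<\max_{[0,1]}B]$. The integral of this function over $x$ is $\frac12E(\max_{[0,1]}B-B_1)^2=\frac12$. Fatou's lemma yields
$$
a_N(\sqrt T)\le(1+o(1))\,\frac{W_N}{W_T}\sqrt{8NT/\pi}. \tag{23}
$$

*Step 4: conclusion.* Put $Q_N=a_N(c)/(W_N\sqrt{8N/\pi})$ and $\kappa_T=V_T/W_T$. By (22) and (23), $Q_N\le(1+o(1))\kappa_T$ whenever $T\to\infty$ and $N/T\to\infty$. Hence $\limsup Q_N\le\liminf\kappa_T$.

If $N/T\to\infty$ slowly enough, then $W_N\sim W_T$, and Donsker's theorem gives
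$$
a_N(\sqrt T)\ge\sum_{n<N}P\Big(\max_{i\le n}Y_i\le\sqrt T\Big)\sim\sqrt{8NT/\pi}.
$$
In that case $Q_N\ge(1-o(1))\kappa_T$. Either of $N$ and $T$ may run through all integers here. So $\liminf Q_N\ge\liminf\kappa_T$ and $\limsup Q_N\ge\limsup\kappa_T$. Thus $Q_N$ and $\kappa_T$ have a common limit $\kappa$, which is finite by Theorem 2.1.

This proves the assertion on $ES_N$. The monotone density theorem gives the assertion on $P(S>n)$.

To identify $\kappa$, note that $Y_n\le c+e_n$ on $\{S>n\}$. So $E[Y_n^+;S>n]=o(V_n)$ by Step 1. Optional stopping gives $E[Y_S;S\le n]=-E[Y_n;S>n]\sim V_n$. Finally, if $W_n$ is bounded, then $\kappa>0$ by (F2). ∎

**Proof of Theorem 3.2.** Again $T$ ranges over the powers of two.

(i) If $D_\infty=\infty$, the limit is $0$ by (2). If $D_\infty<\infty$, then $\varepsilon_T\to0$ by (7), so (SV) holds. The limit then exists by Theorem 3.1 and is positive by (2).

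(ii) The summable case is contained in Theorem 3.1, so let $W_n\to\infty$. If $\varepsilon_k\to0$, then
$$
D_n=\sum_{1\le k<n}\varepsilon_k\,w_k/W_k=o(\log W_n),
$$
and $\sqrt n\,p_n\to\infty$ by (2).

Otherwise there is a $\theta\in(0,1]$ such that $\varepsilon_{4T}\ge\theta$ for infinitely many $T$. For such $T$ and $n>4T$, consider the event that

- $Y\le0$ on $[0,T]$ and on $(4T,n]$,
- $Y\le-\sqrt T$ on $(T,2T]$ and on $(3T,4T]$,
- $0<\max_{(2T,3T]}Y\le\theta\sqrt T/4$.

By (F1), (F2) and Lemma A.1(d) for the unsmoothed walk, with probability at least $b/\sqrt T$ we have $Y\le0$ on $[0,T]$ and $-C\sqrt T\le Y_T\le-2\sqrt T$. Donsker's theorem on $[T,4T]$ and (F2) after $4T$ then show that the event has probability at least $b(\theta)/\sqrt n$, provided $T$ is large.

On this event there is no alarm up to time $n$. For $t\le2T$ this is clear. For $2T<t\le4T$ we have $X_t\le\sqrt T\,(\theta W_{4T}/4-Tw_{4T})\le0$. For $t>4T$, each $Y_i$ with $2T<i\le3T$ is offset by $Y_{i+T}$, whose weight is at least as large.

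The walk first becomes positive in $(2T,3T]$, so these events are disjoint for different $T$. Hence $\sqrt n\,p_n\to\infty$. ∎
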